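\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oK}{\overline{\mathcal{K}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\Po}{P^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bep}{\boldsymbol{\epsilon}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Local optima and worst-case complexity of minimal state-space
Vector Autoregressive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

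\begin{document}
\maketitle

\begin{abstract}
Nguyen reduced the estimation of a Vector Autoregressive model with a minimal
realization $\{H,F,G\}$, where $F$ is a nilpotent Jordan matrix, to minimizing
a determinant ratio, and asked whether the ratio can have several local minima.
For $F=0$, which is reduced-rank regression, all local minima are global. We
show that for $F\ne0$ the answer is governed by the dimension $\delta$ of the
conjugacy class of $F$. When $F$ is fixed, of size $n$, and the dimension $m$
of the series grows, the largest possible number of strict local minima lies
between constant multiples of $m^{\delta/20}$ and $m^{\delta+n}\le m^{2\delta}$.
The lower bound holds for the population likelihood of a stable Gaussian
autoregression, which is close to white noise and does not itself have the
fitted structure. Comparing the optimal likelihood exactly with a threshold
takes polynomial time for each fixed $F$. It is NP-hard when the size of
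$F\neq0$ may grow, even if $F$ has rank one. Under the Exponential Time
Hypothesis, the exponent of the running time is at least proportional to
$\delta$ once $\delta$ is large. The appendix treats the boundary of the
configuration space.
\end{abstract}

\section{Introduction}

Building on \citet{Kalman}, \citet{Nguyen} writes a regression on $p$ lags of
an $m$-dimensional series $x_t$ in the form
$$y_t=\sum_{i=1}^p\Phi_ix_{t-i}+\bep_t,\qquad \Phi_i=HF^{i-1}G.$$
This is a VARX model, and a VAR model if $x_t=y_t$. The nilpotent matrix $F$
has $d_i$ Jordan blocks of size $i$, with $d_p>0$. The structure parameter
$\Psi$ lists the pairs $(i,d_i)$ with $d_i>0$, and $n=\sum id_i$ is the
dimension of the state.

Let $\bY$ have columns $y_t$, and let $\bX$ have the stacked columns
$(x_{t-1},\dots,x_{t-p})$. Once $H$ and the noise covariance are eliminated,
the Gaussian likelihood is maximized by minimizing
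\begin{equation}\label{eq:R}
\cR(G)=\frac{\det(\kappa A\kappa')}{\det(\kappa B\kappa')},\qquad
\kappa=\kappa(G)=[G,FG,\dots,F^{p-1}G],
\end{equation}
where $B=\bX\bX'$ and $A=B-\bX\bY'(\bY\bY')^{-1}\bY\bX'$. The population ratio
uses covariances in place of these sums of products.

For $F=0$ this is an eigenvalue problem \citep{Anderson}. For other $F$, Nguyen
uses local optimizers, and asks in the subsection on convergence analysis
whether $\cR$ can have more than one local minimum. One might hope that some
nonzero Jordan forms retain the good behavior of reduced-rank regression in all
dimensions. We will see that none does, and that the failure is measured by
\begin{equation}\label{eq:delta}
\delta=n^2-\sum_{i=1}^p\Bigl(\sum_{j\ge i}d_j\Bigr)^2 .
\end{equation}
The subtracted term is the dimension of the centralizer of $F$, the symmetry
group that Nguyen uses to shrink the search space. So $\delta$ is the dimension
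of the conjugacy class of $F$. For large $m$ it hardly affects the dimension
$nm-n^2+\delta$ of the search space. Nevertheless it determines, up to an
absolute factor, the exponent of $m$ in the worst-case number of local minima.
Table~\ref{tab:symbols} sets the two cases side by side.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Concept/Symbol & Reduced-rank, $F=0$ & State-space, $F\ne0$\\
\hline\hline
$r=\rank F$ & $0$ & $n-\sum d_i$\\
Class dimension $\delta$ & $0$ & $nr\le\delta\le r(2n-r-1)$\\
Search space $\cK$ & Grassmannian & shift-invariant subspaces\\
Local minima & all global & $m^{\Theta(\delta)}$ strict ones at worst, $F$ fixed\\
Exact optimum, $F$ fixed & eigenvalue problem & polynomial time\\
Exact optimum, $n$ growing & eigenvalue problem & NP-hard\\
\hline
\end{tabular}
\caption{Symbols and results.}
\label{tab:symbols}
\end{table}

Our results, all for $F\neq0$, are the following.
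\begin{itemize}
\item For $m\ge n^4$ there is a stable Gaussian VAR whose population ratio has
at least $\lfloor m/n^4\rfloor^{\delta/20}$ nondegenerate local minima with
distinct values (Theorem~\ref{th:lower}). This VAR has a weak signal and is not
of structure $\Psi$.
\item No positive definite $A,B$ give more than $c_F\,m^{\delta+n}$ strict
local minima, where $c_F$ depends only on $F$ (Theorem~\ref{th:upper}).
\item The exact threshold problem for the likelihood is solvable in polynomial
time for fixed $F$. It is NP-hard along every polynomial-time computable
sequence of nonzero Jordan forms, one of each size. Under the Exponential Time
Hypothesis (ETH), its exponent is at least a constant times $\delta$ for large
$\delta$ (Theorem~\ref{th:complexity}).
\end{itemize}
In particular, a single Jordan block of size two is enough to make reduced-rank
regression NP-hard.

The closest predecessors of our upper bounds are the results of
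\citet{Barvinok}, \citet{GP} and \citet{NR} on problems involving few quadratic
forms. From them we take the idea that the critical equations are linear once a
few multipliers are fixed, and the algorithm for fixed $F$ is a direct
application of \citet{GP}. Applied to \eqref{eq:R}, their method gives an
exponent $O(n^2)$ whatever the Jordan form is. The complexity of quadratic
optimization on Grassmann, Stiefel and flag manifolds is studied by
\citet{LLY}, \citet{LLT} and \citet{TKLL}. Their hardness results do not
transfer to \eqref{eq:R}, which is easy to minimize on the Grassmannian. The
critical points of ordinary canonical correlation analysis are described by
\citet{FH}, and \citet{AR} compute likelihood degrees of scalar
autoregressions. \citet{Sattar} give conditions under which a two-layer
linear autoregression, with no Jordan structure imposed, has only global local
minima. We know of no earlier lower bound for \eqref{eq:R}. Two devices in our
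reduction are borrowed. One is a concave square that forces a discrete choice,
as in \citet{PV}. The other is the splitting of a hard instance into lists, as
in \citet{PW}.

A prime denotes the transpose and $\|\cdot\|$ the Frobenius norm. A local
minimum is \emph{nondegenerate} if the Hessian there is positive definite. In
Sections~\ref{sec:weak}--\ref{sec:programs}, the constant in an $O(\cdot)$
estimate of a value or a matrix is bounded by a fixed polynomial in $n$, the
dimensions, and the norms of the data fixed beforehand. This matters only for
Theorem~\ref{th:complexity}.

\section{Review of the determinant ratio and its configuration space}
\label{sec:review}

We always assume that $A$ and $B$ are positive definite. Kalman's rank
condition on $G$ says that $\kappa(G)$ has rank $n$. The ratio depends only on
the subspace $W\subset\R^{pm}$ spanned by the rows of $\kappa$, and
\eqref{eq:R} defines a smooth function on the whole Grassmannian. We identify
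$W$ with its orthogonal projector $P$.

If $F=0$, every $W$ is allowed. The critical subspaces are spanned by
generalized eigenvectors of $(A,B)$. Turning one of these toward an omitted
eigenvector with a smaller eigenvalue lowers $\cR$, so all local minima are
global.

In general, write vectors of $\R^{pm}$ with one block for each lag, and let
$$\sigma(w_1,\dots,w_p)=(w_2,\dots,w_p,0).$$
Then $\kappa(G)\sigma'=F\kappa(G)$, so $W$ is invariant under $\sigma$.
Conversely, if the rows of $\kappa$ are a basis of an invariant subspace, then
$\kappa\sigma'=N\kappa$ for a unique $N$. Calling the first block $G$, we get
\begin{equation}\label{eq:kappaN}
\kappa=[G,NG,\dots,N^{p-1}G].
\end{equation}
This is the classical embedding of controllable pairs in a Grassmannian
\citep{HK}. Two matrices $G,\tilde G$ give the same $W$ exactly when
$\tilde G=SG$ with $S$ invertible and $SF=FS$. Therefore Nguyen's configuration
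space $\cK=\cK(\Psi;m)$ is the set of invariant subspaces on which $\sigma$ has
Jordan form $F$. We count local minima on $\cK$.

By the Smith normal form, $\cK$ is a single orbit of the algebraic group of
invertible matrices commuting with $\sigma$. So it is an embedded submanifold
of the Grassmannian, of dimension $nm-n^2+\delta$, and the equivariant map
$G\mapsto W$ is a submersion onto it. It is open in the compact set
$$\oK=\{W:\ \dim W=n,\ \sigma W\subset W,\ \dim\sigma^iW\le\rank F^i
\text{ for all }i\},$$
and it is dense in $\oK$ by Proposition~\ref{prop:curve} in the appendix. Note
that $\oK$ contains every invariant $W$ of dimension $n$ with $\sigma^2W=0$ and
$\dim\sigma W\le r$. This is why a construction with two lags will serve for
all $F$.

The numbers squared in \eqref{eq:delta} sum to $n$, and the largest is $n-r$.
Hence
\begin{equation}\label{eq:deltabounds}
nr\le\delta\le r(2n-r-1)\le n(n-1).
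\end{equation}

We call a compact set $\cU\subset\oK$ a \emph{well} of a continuous function if
some value on $\cU$ is smaller than all values on the boundary of $\cU$ in
$\oK$. The minimum over a well is attained only at interior points. A well
remains a well after a uniformly small perturbation of the function.

\section{Autoregressions close to white noise}\label{sec:weak}

The matrices $A,B$ of an autoregression cannot be chosen freely. Near white
noise, however, $\cR$ can imitate any \emph{trace function}
$$f_C(W)=\Tr(PC),\qquad C=C'.$$
Let $C$ have size $pm_0$, with $\cK(\Psi;m_0)$ nonempty. Let $\gamma>\|C\|$ and
$m\ge(p+1)m_0$. Choose $\Theta=[\Theta_1,\dots,\Theta_p]$ with $m-m_0$ rows and
$\Theta'\Theta=\gamma I-C$. For $\theta>0$, consider
\begin{equation}\label{eq:VAR}
y_t=\sum_{i=1}^p\Phi_iy_{t-i}+\bep_t,\qquad
\Phi_i=\begin{bmatrix}0&0\\ \theta\Theta_i&0\end{bmatrix},
\end{equation}
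with independent $\bep_t\sim N(0,I_m)$. Since $\Phi_i\Phi_j=0$, this VAR is
stable and $y_t=\bep_t+\sum\Phi_i\bep_{t-i}$.

\begin{proposition}\label{prop:weak}
Let $\cR$ be the population ratio of \eqref{eq:VAR} on $\cK(\Psi;m)$, and
consider $f_C$ on $\cK(\Psi;m_0)$.
\begin{enumerate}
\item[(a)] Any finite set of nondegenerate local minima of $f_C$ with distinct
values gives, for small $\theta$, equally many such minima of $\cR$.
\item[(b)] $\inf\cR=1+\theta^2(\inf f_C-\gamma n)+O(\theta^3)$.
\item[(c)] There is a series of length $p+m(2p+1)$, whose entries are $0$, $1$
or entries of $\theta\Theta$, with sample ratio equal to $\cR$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\Phi=[\Phi_1,\dots,\Phi_p]$. We have $B=I+O(\theta)$ and
$\operatorname{Cov}(y_t)=I+O(\theta^2)$. The covariance of $y_t$ with its
stacked lags is $\Phi B$. So $B-A=\Phi'\Phi+O(\theta^3)$, and an orthonormal
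basis of $W$ gives
$$\cR=1+\theta^2\varphi+O(\theta^3),\qquad
\varphi=-\theta^{-2}\Tr(P\Phi'\Phi).$$
As $\cR$ is analytic in $(\theta,W)$, the function $(\cR-1)/\theta^2$ converges
to $\varphi$ together with its derivatives.

Split $G=[G_1,G_2]$ after $m_0$ columns, and put $\kappa_j=\kappa(G_j)$. Then
$$\varphi=-\Tr\bigl((\kappa_1\kappa_1'+\kappa_2\kappa_2')^{-1}
\kappa_1(\gamma I-C)\kappa_1'\bigr).$$
On a dense open set, $\kappa_1$ has rank $n$. Let $W_1$ be the span of its
rows. Since $\kappa_1(\gamma I-C)\kappa_1'$ is positive definite, we have
$\varphi\ge f_C(W_1)-\gamma n$, with equality at $G_2=0$. Near such a point the
excess is at least a positive multiple of $\|G_2\|^2$. This proves (b). It also
shows that a nondegenerate minimum of $f_C$ gives one of $\varphi$, and (a)
follows from the implicit function theorem.

For (c), start with $p$ zero vectors. For each standard basis vector $v$ of
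$\R^m$, append $v,\Phi_1v,\dots,\Phi_pv$ and then $p$ zero vectors. The outer
products of the windows $(y_t,\dots,y_{t-p})$ of this series sum to the
covariance matrix of a window of \eqref{eq:VAR}.
\end{proof}

\section{The trace function for two lags}\label{sec:two}

From now on $F\ne0$, so $p\ge2$. The function $f_C$ is linear in $P$. We show
that invariance under $\sigma$ lets it imitate a function that is quadratic in
several smaller projectors.

Take Euclidean spaces $E_0,\dots,E_s$, with any $s\ge1$. In this section $a$
runs from $0$ to $s$ and $b$ from $1$ to $s$. A \emph{configuration} is a tuple
of orthogonal projectors $P_a$ on $E_a$ with $\rank P_0+2\sum_b\rank P_b=n$.
Given symmetric $C_a$, linear maps $U_{ab}:E_b\to E_a$ and a constant $g_0$,
define
\begin{equation}\label{eq:g}
g=g_0+\sum_a\Tr(P_aC_a)+\sum_{a,b}\|P_aU_{ab}P_b\|^2 .
\end{equation}

Let $\R^{m_0}=\bigoplus_aE_a\oplus\bigoplus_b\tilde E_b$, where $\tilde E_b$ is
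a copy of $E_b$. We regard $E_a$ as lying in the first lag of $\R^{pm_0}$, and
we extend linear maps by zero. Put $\omega_a=a/(s+1)$. For $u\in E_b$ with copy
$\tilde u$, define
$$Ju=\bigl(\sqrt{1-\omega_b^2}\,\tilde u,\ \omega_bu,\ 0,\dots,0\bigr).$$
Then $J$ is an isometry on $\bigoplus_bE_b$, the sum
$\cM=\bigoplus_aE_a\oplus\bigoplus_bJE_b$ is orthogonal, and
$\sigma Ju=\omega_bu$. A configuration gives a projector of rank $n$,
$$\Po=\sum_aP_a+\sum_bJP_bJ'.$$
Its range is invariant under $\sigma$. It lies in $\oK$ if
$\sum_b\rank P_b\le r$.

\begin{proposition}\label{prop:two}
For small $\eta>0$ there is an explicit symmetric $C$ with the following
properties.
\begin{enumerate}
\item[(a)] For each configuration with $\sum_b\rank P_b\le r$, some $W\in\oK$
has $P=\Po+O(\eta)$ and $f_C(W)=g+O(\eta)$.
\item[(b)] For each $W\in\oK$ with $f_C(W)\le1$, some configuration has
$P=\Po+O(\eta)$ and $g\le f_C(W)+O(\eta)$.
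\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pi_1$ and $\Pi_2$ project onto $\bigoplus E_a$ and $\bigoplus JE_b$. Put
$$\Pi=\Pi_1+\Pi_2,\qquad\hs=\sigma\Pi=\Pi_1\hs\Pi_2,\qquad
\Omega=\hs\hs'-\hs'\hs.$$
The matrix $\Omega$ equals $\omega_a^2I$ on $E_a$ and $-\omega_b^2I$ on $JE_b$.
Every $\Po$ commutes with $\hs$, $\Pi_1$ and $\Pi_2$. With
$\omega_{ab}=(\omega_a^2+\omega_b^2)^{1/2}$, define
\begin{gather*}
U=\sum_{a,b}\omega_{ab}U_{ab}J',\qquad
\hat C=\frac{g_0}nI+\sum_aC_a+\sum_{a,b}U_{ab}'U_{ab},\\
C=\eta^{-2}\bigl(\Omega+(2+\eta^{-2})(I-\Pi)\bigr)+\eta^{-1}(U+U')+\hat C .
\end{gather*}
Splitting $\hs$ into blocks with respect to $P$ gives the standard identity
$$\Tr(P\Omega)=\|P\hs(I-P)\|^2-\|(I-P)\hs P\|^2
=\|[P,\hs]\|^2-2\|(I-P)\hs P\|^2 .$$
If $W$ is invariant, then $(I-P)\sigma P=0$, and so
\begin{equation}\label{eq:inv}
\|(I-P)\hs P\|\le\|(I-\Pi)P\|.
\end{equation}
Put $\rho^2=\Tr(P\Omega)+(2+\eta^{-2})\|(I-\Pi)P\|^2$. We obtain
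\begin{gather}
\rho^2\ge\|[P,\hs]\|^2+\eta^{-2}\|(I-\Pi)P\|^2,\label{eq:rho}\\
f_C(W)=\eta^{-2}\rho^2+2\eta^{-1}\Tr(PU)+\Tr(P\hat C).\label{eq:fC}
\end{gather}
Equality holds in \eqref{eq:rho} if $W\subset\cM$. Also, a matrix
$V=\Pi_1V\Pi_2$ with blocks $V_{ab}:JE_b\to E_a$ satisfies $\hs V=V\hs=0$ and
\begin{equation}\label{eq:V}
\|\hs V'\|^2+\|V'\hs\|^2=\sum_{a,b}\omega_{ab}^2\|V_{ab}\|^2 .
\end{equation}
Finally, for a configuration put $g_1=\sum_{a,b}\|(I-P_a)U_{ab}P_b\|^2$. Then
$g=\Tr(\Po\hat C)-g_1$ and $\Tr(\Po U)=0$.

To prove (a), take $V_{ab}=-\omega_{ab}^{-1}(I-P_a)U_{ab}P_bJ'$, and let $W$ be
the range of $(I+\eta V)\Po$. It contains the ranges of all $P_a$, and it has
the same image under $\sigma$ as the range of $\Po$. So $W\in\oK$ and
$W\subset\cM$. As $V=(I-\Po)V\Po$, we have $P=\Po+\eta(V+V')+O(\eta^2)$. By
\eqref{eq:V}, the three terms of \eqref{eq:fC} are $g_1$, $-2g_1$ and
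$\Tr(\Po\hat C)$, each up to $O(\eta)$.

To prove (b), we first round $P$. By \eqref{eq:rho}, the blocks of $P$ that
involve $\cM^\perp$ are $O(\rho)$. We have $\|[P,\Omega]\|\le4\rho$, and
$\Omega$ has distinct eigenvalues on the $2s+1$ summands of $\cM$. So the
blocks of $P$ between different summands are $O(\rho)$ too. The block of
$[P,\hs]$ from $JE_b$ to $E_b$ shows that the diagonal blocks of $P$ on these
two spaces, identified by $J$, differ by $O(\rho)$. Hence $P=Q+O(\rho)$, where
$Q=\sum Q_a+\sum JQ_bJ'$ and $Q_a$ is symmetric on $E_a$.

Let $\Po$ be the spectral projector of $Q$ for $[1/2,\infty)$. It has the same
block form, and no orthogonal projector is closer to $Q$. So
$\Delta=P-\Po=O(\rho)$, and $\Tr(PU)=O(\rho)$. Now \eqref{eq:fC} and
$f_C(W)\le1$ give $(\rho/\eta)^2=O(1+\rho/\eta)$, that is, $\rho=O(\eta)$. For
small $\eta$ the rank of $\Po$ is $n$, so $\Po$ comes from a configuration.

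Put $V=\eta^{-1}\Pi_1P\Pi_2=\eta^{-1}\Pi_1\Delta\Pi_2=O(1)$. We claim that
\begin{equation}\label{eq:tilt}
V=(I-\Po)V\Po+O(\eta).
\end{equation}
Since $P$ and $\Po$ are projectors, $\Po\Delta\Po$ and $(I-\Po)\Delta(I-\Po)$
are $O(\eta^2)$. It remains to bound $\Po V(I-\Po)$. By \eqref{eq:inv} and
\eqref{eq:rho}, $(I-P)\hs P=O(\eta^2)$. Multiply on the right by $\Po\Pi_1$ and
use $\hs\Po\Pi_1=0$. This gives
$$\hs(I-\Po)\Delta\Po\Pi_1=(I-\Po)\hs\Delta\Po\Pi_1=O(\eta^2).$$
As $\|\hs w\|\ge\omega_1\|\Pi_2w\|$ for all $w$, we get
$\Pi_2(I-\Po)\Delta\Po\Pi_1=O(\eta^2)$. Transposing proves \eqref{eq:tilt}.

The diagonal blocks of $[P,\hs]$ on the ranges of $\Pi_1$ and $\Pi_2$ are
$-\eta\hs V'$ and $\eta V'\hs$. By \eqref{eq:rho}, \eqref{eq:V} and
\eqref{eq:tilt}, the first two terms of \eqref{eq:fC} add up to at least
$$\sum_{a,b}\Bigl(\omega_{ab}^2\|V_{ab}\|^2+
2\omega_{ab}\Tr\bigl(V_{ab}'(I-P_a)U_{ab}P_bJ'\bigr)\Bigr)-O(\eta)
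\ \ge\ -g_1-O(\eta).$$
The third term is $\Tr(\Po\hat C)+O(\eta)$, and (b) follows.
\end{proof}

\section{Quadratic programs on spheres}\label{sec:programs}

We now fix
$$h=\lfloor n/2\rfloor,\qquad s=\min(r,h),\qquad k=n-2s.$$
By a \emph{program} we mean the following problem. The variables
$\xi_1,\dots,\xi_s\in\R^L$ lie on spheres of radius $n$. The objective is
$q(\xi)=\sum_bq_b(\xi_b)$, with $\deg q_b\le2$. There are two kinds of
constraints, any of which may be trivial:
\begin{itemize}
\item for each $b$, there are $k$ equations of degree at most two in $\xi_b$;
\item for each ordered pair $a\ne b$ in $\{1,\dots,s\}$, there is one equation
that is affine in each of $\xi_a$ and $\xi_b$.
\end{itemize}
We call a point $\xi$ on the spheres \emph{$\eps$-feasible} if every equation
holds up to $\eps$. The number of equations is $s(n-s-1)$, which is of order
$\delta$ for $n\geq4$. In the next proof, each Jordan block of size two carries
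one sphere. Each block of size one enforces an equation on every sphere.

\begin{proposition}\label{prop:program}
Given a program and $0<\eps<1$, put $m_0=k+s(k+2)(L+1)$. There are a symmetric
$C$ of size $pm_0$ and a continuous map $\pi:\oK\to(\R^L)^s$ such that:
\begin{enumerate}
\item[(a)] for each feasible $\xi$, some $W\in\oK$ has $\|\pi(W)-\xi\|\le\eps$
and $f_C(W)\le q(\xi)+\eps$;
\item[(b)] for each $W\in\oK$ with $f_C(W)\le1$, some $\eps$-feasible $\xi$ has
$\|\pi(W)-\xi\|\le\eps$ and $q(\xi)\le f_C(W)+\eps$.
\end{enumerate}
For a rational program, $C$ can be computed in time polynomial in $n$, $L$, the
length of the program, $\log(1/\eps)$ and the number of digits required.
\end{proposition}

\begin{proof}
For $1\le b\le s$ let $E_b=\R^{1+L}$, with first basis vector $e$. Represent
$\xi_b$ by the unit vector $v_b=(1,\xi_b/n)/\sqrt2$. The objective becomes
$\sum v_b'Z_bv_b$. The equations become $v_b'Z_b^{(j)}v_b=0$ for $1\le j\le k$,
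and $v_a'Z_{ab}v_b=0$. Here $Z_b$ and $Z_b^{(j)}$ are symmetric.

The Cauchy matrix $(1/(i+j))_{i,j\le k}$ is invertible. Put
$\alpha_j=\sum_{i=1}^k1/(i+j)$. For small $\zeta>0$ there are positive definite
matrices $Y_{ib}$, close to $I$, with
$$\sum_{i=1}^k\frac{Y_{ib}^2}{i+j}=\alpha_jI+\zeta Z_b^{(j)}
\qquad(1\le j\le k).$$
Let $E_0=\R^k\oplus\bigoplus_{i,b}E_{ib}$, where $E_{ib}$ is a copy of $E_b$.
Let $\Gamma$ be $\diag(-1,\dots,-k)$ on $\R^k$ and $iI$ on $E_{ib}$. For
$\tau>0$, define $\Xi_b:E_b\to E_0$ by
$$\Xi_bv=\tau(e'v)\mathbf 1+Y_bv,$$
where $\mathbf1=(1,\dots,1)\in\R^k$, and $Y_bv$ has component $Y_{ib}v$ in
$E_{ib}$ and is zero elsewhere.

For unit vectors $v_b$, the minimum of
$\Tr\bigl(P_0(\Gamma+\sum_b\Xi_bv_bv_b'\Xi_b')\bigr)$ over projectors of rank
$k$ is the sum of the $k$ smallest eigenvalues. At $\tau=0$ these are
$-1,\dots,-k$, and all the others are at least $1$. The vectors $Y_bv_b$ lie in
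mutually orthogonal $\Gamma$-invariant subspaces. On these subspaces,
$$(Y_bv_b)'(\Gamma+jI)^{-1}Y_bv_b=\alpha_j+\zeta v_b'Z_b^{(j)}v_b
=:\alpha_{jb}>0.$$
By second-order perturbation of eigenvalues and the Sherman--Morrison formula,
the minimum equals
\begin{equation}\label{eq:eig}
-\frac{k(k+1)}2+\tau^2\sum_{j,b}(e'v_b)^2
\Bigl(1-\frac{\alpha_{jb}}{1+\alpha_{jb}}\Bigr)+O(\tau^3).
\end{equation}

Next, for a projector $P_b$ of any rank, put
$$\psi(P_b)=2\|P_b(2ee'-I)P_b\|^2-\Tr P_b+1
=2(2\|P_be\|^2-1)^2+\rank P_b-1.$$
This is nonnegative, and at least $1$ unless the rank is one. It vanishes
exactly when $P_b=v_bv_b'$ for a point $\xi_b$ of the sphere. With parameters
$K,K_1>0$, define
\begin{align*}
g={}&\sum_b\Tr(P_bZ_b)+K\sum_{1\le a\ne b\le s}\|P_aZ_{ab}P_b\|^2
+K_1\sum_b\psi(P_b)\\
&+\frac{2K}{\tau^2}\Bigl(\Tr(P_0\Gamma)+\sum_b\|P_0\Xi_bP_b\|^2
+\frac{k(k+1)}2\Bigr)
-K\sum_{j,b}\Bigl(\frac1{1+\alpha_j}
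-\frac{\zeta\Tr(P_bZ_b^{(j)})}{(1+\alpha_j)^2}\Bigr).
\end{align*}
This has the form \eqref{eq:g}. Suppose that all $\psi(P_b)$ vanish. Then
$\rank P_0=k$ and $(e'v_b)^2=1/2$. We use \eqref{eq:eig} and the identity
$$\frac1{1+x}-\frac1{1+\alpha}+\frac{x-\alpha}{(1+\alpha)^2}
=\frac{(x-\alpha)^2}{(1+x)(1+\alpha)^2}.$$
They show that the minimum of $g$ over $P_0$ is, up to $O(K\tau)$,
\begin{equation}\label{eq:penalty}
q(\xi)+K\sum_{a\ne b}(v_a'Z_{ab}v_b)^2
+K\sum_{j,b}\frac{\zeta^2(v_b'Z_b^{(j)}v_b)^2}{(1+\alpha_{jb})(1+\alpha_j)^2}.
\end{equation}

Choose $K$ so large that $\xi$ is $\eps$-feasible whenever \eqref{eq:penalty}
is at most $2$. Then choose $\tau$ so that the error $O(K\tau)$ is below
$\eps/3$. The terms of $g$ other than $K_1\sum\psi(P_b)$ are now fixed, with
values and Lipschitz constants $O(1)$. So for large $K_1$, the bound $g\le2$
forces each $P_b$ to have rank one and to lie within $O(K_1^{-1/2})$ of a zero
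of $\psi$. Moving the $P_b$ to these zeros raises $g$ by at most
$O(K_1^{-1/2})$. Choose $K_1$ so that this increase is below $\eps/3$ and the
total displacement is below $\eps/(4n)$.

Finally, take $C$ from Proposition~\ref{prop:two}. Let $\pi_b(W)$ be $2n$ times
the last $L$ coordinates of the $E_b$-component of $Pe$, with $e\in E_b$. It
equals $\xi_b$ when $P=\Po$ and $P_b=v_bv_b'$. Since $s\le r$, both parts of
Proposition~\ref{prop:two} apply, and for small $\eta$ they give (a) and (b).

The inverse of the Cauchy matrix has polynomial bit length, so $\zeta$ can be
chosen with polynomial bit length. Each of $K$, $1/\tau$, $K_1$, $1/\eta$ need
only exceed a fixed polynomial in $1/\eps$, $1/\zeta$, the dimensions and the
norms of the preceding data. The entries of $C$ are then obtained by arithmetic
and by square roots of positive numbers and positive definite matrices. This
gives the time bound.
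\end{proof}

Two equations are enough to choose an entry from a list
$t_1,\dots,t_M\in[0,1]$ of any length. A \emph{selector} has variables
$u,\bar u\in\R^M$ and $z\in[-n,n]$, the equations
$$\sum_iu_i\bar u_i=1,\qquad\sum_it_iu_i\bar u_i=z,$$
and, with $\beta=(n+1)^2$, the cost
$$\tfrac12\sum_i(\beta+t_i^2)(u_i^2+\bar u_i^2)-\beta-z^2 .$$

\begin{proposition}\label{prop:selector}
For each $i$, the equations have a solution with $z=t_i$,
$\|u\|=\|\bar u\|=1$ and cost zero. If the equations hold up to $\eps$, the
cost is at least $\min_i(t_i-z)^2-O(\eps)$.
\end{proposition}

\begin{proof}
For the first claim, let $u$ and $\bar u$ be the $i$th basis vector. For the
second, the equations show that the cost is, up to $O(\eps)$,
$$\tfrac12\sum_i(\beta+t_i^2)(u_i-\bar u_i)^2+\sum_iu_i\bar u_i(t_i-z)^2 .$$
Substitute $4u_i\bar u_i=(u_i+\bar u_i)^2-(u_i-\bar u_i)^2$ and use
$(t_i-z)^2\le\beta$. The expression is then at least
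$\frac14\sum(u_i+\bar u_i)^2(t_i-z)^2$. To conclude, note that
$\frac14\sum(u_i+\bar u_i)^2\ge\sum u_i\bar u_i\ge1-\eps$.
\end{proof}

For $n\ge4$, we place $\lfloor k/2\rfloor=h-s$ selectors inside each $\xi_b$.
We place one more on each pair $a<b$, with $u,z$ in $\xi_a$ and $\bar u$ in
$\xi_b$. Different selectors use disjoint coordinates. With the sum of the
costs as objective, this is a program. Its number of selectors is
\begin{equation}\label{eq:nu}
\nu=s(h-s)+\tfrac12s(s-1)\ \ge\ \tfrac12s(h-1).
\end{equation}
Each sphere meets $h-1$ selectors. So $L=2nM$ leaves at least two coordinates
unused, and one of them serves as a slack variable that brings $\|\xi_b\|$ up
to $n$. From $s(k+2)\le(n+2)^2/8$ and $p\le n$, we get $(p+1)m_0\le n^4M$.

Considering the cases $r\le h$ and $r>h$ in \eqref{eq:deltabounds}, we find
$\delta\le(4h+2)s$. Therefore
\begin{equation}\label{eq:nudelta}
\nu\ge\frac{h-1}{8h+4}\,\delta\ge\frac{\delta}{20}.
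\end{equation}
For $n=2,3$ we define $\nu=1$, and $\nu\ge\delta/20$ still holds.

\section{The number of local minima}

\begin{theorem}\label{th:lower}
Let $F\ne0$ and $m\ge n^4$. There is a stable Gaussian VAR$(p)$ of dimension
$m$, with arbitrarily small coefficients and not itself of structure $\Psi$,
whose population ratio has at least
$$\lfloor m/n^4\rfloor^{\nu}\ge\lfloor m/n^4\rfloor^{\delta/20}$$
nondegenerate local minima on $\cK(\Psi;m)$, with distinct values. Almost
surely, the same is true of its sample ratio for all large sample sizes.
\end{theorem}

\begin{proof}
Put $M=\lfloor m/n^4\rfloor$. We first find a trace function with $M^\nu$
disjoint wells, in a dimension $m_0$ with $(p+1)m_0\le m$.

Let $n\ge4$. Give every selector the list $t_i=i/M$, and apply
Proposition~\ref{prop:program}. Let $z_j(W)$ be the $z$-variable of the $j$th
selector in $\pi(W)$. For $(i_1,\dots,i_\nu)\in\{1,\dots,M\}^\nu$, the sets
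$$\{W\in\oK:\ |z_j(W)-t_{i_j}|\le1/(3M)\text{ for all }j\}$$
are compact and disjoint. By Propositions~\ref{prop:program}(a) and
\ref{prop:selector}, each contains a point with $f_C\le\eps$, provided $\eps$
is small. At a boundary point, some $z_j(W)$ is at distance $1/(3M)$ from the
list. There Propositions~\ref{prop:program}(b) and \ref{prop:selector} give
$f_C\ge1/(9M^2)-O(\eps)$. So these sets are wells for small $\eps$.

Let $n\le3$. Use the matrix $C$ of Proposition~\ref{prop:two} with $M$ in place
of $s$, all $E_a=\R$, and all the data in \eqref{eq:g} zero. Here $m_0=2M+1$
and $f_C=\eta^{-2}\rho^2\ge0$. The rounding step of that proof shows that the
zeros of $f_C$ in $\oK$ are exactly the projectors $\Po$. There are $M$ of
them, and small neighborhoods of them are disjoint wells.

In both cases the minima may lie in $\oK\setminus\cK$. By
Proposition~\ref{prop:interior} in the appendix, a small change of $C$ puts a
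nondegenerate local minimum on $\cK$ in every well, with distinct values. Now
apply Proposition~\ref{prop:weak}(a). The matrix $[\Phi_1,\dots,\Phi_p]$ has
rank $pm_0>n$, so the VAR is not of structure $\Psi$. Finally, the normalized
sample moments converge almost surely, and nondegenerate minima persist.
\end{proof}

The fitted matrix $H=\Phi B\kappa'(\kappa B\kappa')^{-1}$ has rank $n$ at these
minima for small $\theta$, because $\Theta$ is injective. So the fitted
realizations are minimal and have exactly the structure $\Psi$.

We turn to the upper bound. The ratio involves $n(n+1)$ quadratic forms in $G$.
We use changes of basis in the state space to replace their multipliers by only
$\delta+n$ unknowns.

\begin{theorem}\label{th:upper}
For any positive definite $A,B$, the ratio $\cR$ has at most
$c_F\,m^{\delta+n}$ strict local minima on $\cK(\Psi;m)$, where $c_F$ depends
only on $F$. If $F\neq0$, then $\delta+n\le(1+1/r)\delta\le2\delta$.
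\end{theorem}

\begin{proof}
Call a local minimum \emph{regular} if it is nondegenerate and the pair
$(\kappa A\kappa',\kappa B\kappa')$ has $n$ distinct generalized eigenvalues.
Regular minima persist under small changes of $A$.

Take finitely many strict local minima, and surround them by disjoint wells
contained in $\cK$. We show that an arbitrarily small change of $A$ puts a
regular minimum in any one well. Let $P_*$ minimize $\cR$ on that well.
Replacing $A$ by $A+t(I-P_*)$ leaves the value at $P_*$ unchanged. It
multiplies the value at $P$ by at least $1+t\|P-P_*\|^2/(2\|A\|)$. So $P_*$
becomes nondegenerate. Now let the rows of $\kappa$ be a basis at $P_*$, and put
$D=\kappa A\kappa'$. Replace $A$ by $A+A\kappa'Z\kappa A$, with $Z$ small and
symmetric. This leaves $(\kappa A\kappa')^{-1}\kappa A$ unchanged, and hence
also the gradient of $\log\cR$ at $P_*$. It turns $D$ into $D+DZD$, so a
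suitable $Z$ makes the minimum regular. Treating the wells in turn, we see that
it is enough to count regular minima.

Take as unknowns a matrix $N$ conjugate to $F$, a diagonal matrix $\Lambda$,
and $G$. Define $\kappa$ by \eqref{eq:kappaN}, and consider the equations
\begin{gather}
\kappa B\kappa'=I,\qquad(\kappa A\kappa')_{ij}=0\ \ (i<j),\qquad
\Lambda_{ii}(\kappa A\kappa')_{ii}=1,\label{eq:normal}\\
\sum_{i=1}^p(N')^{i-1}(\Lambda\kappa A-\kappa B)_{(i)}=0.\label{eq:crit}
\end{gather}
Here $(\cdot)_{(i)}$ is the $i$th block of $m$ columns. When \eqref{eq:normal}
holds, the left side of \eqref{eq:crit} is half the gradient of $\log\cR$ with
respect to $G$. So each regular minimum gives a solution, by a choice of basis
that diagonalizes both forms.

Near such a solution, $(N,\Lambda,G)\mapsto W$ is a submersion onto $\cK$. Its
fibers consist of changes of basis and changes of $\Lambda$, and have dimension
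$n^2+n$. An infinitesimal change of basis $Y$ changes $\kappa B\kappa'$ by
$Y+Y'$ and $D=\kappa A\kappa'$ by $YD+DY'$. If a direction along the fiber
preserves \eqref{eq:normal} to first order, then $Y$ is skew and $[Y,D]$ is
diagonal. The entries of $D$ are distinct, so $Y=0$, and then $\Lambda$ does
not move either. Hence the $n^2+n$ equations \eqref{eq:normal} have independent
differentials, and their solution set maps locally diffeomorphically onto
$\cK$.

On this set, the differential of \eqref{eq:crit} has rank
$\dim\cK=nm-n^2+\delta$, because the Hessian is nonsingular. Replace
\eqref{eq:crit} by that many generic linear combinations of its entries. We
obtain a square system in which all of our finitely many solutions are
nonsingular. They are therefore isolated complex solutions on
$\cV\times\C^{nm}$. Here $\cV$ is the Zariski closure of the set of pairs
$(N,\Lambda)$. It is irreducible, has dimension $\delta+n$, and does not depend
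on $m$.

All the equations have degree at most $2p$ in $(N,\Lambda)$. In $G$, equations
\eqref{eq:normal} are quadratic and \eqref{eq:crit} are linear. The
bihomogeneous B\'ezout inequality \citep[Sections 8.4 and 12.2]{Fulton} bounds
the number of isolated solutions by $\deg\cV$ times the coefficient of
$x^{\delta+n}y^{nm}$ in
$$(2px+y)^{nm-n^2+\delta}(2px+2y)^{n^2+n}.$$
This coefficient is at most
$2^{n^2+n}(2p)^{\delta+n}\binom{nm+\delta+n}{\delta+n}$, which proves the
bound. The last assertion follows from \eqref{eq:deltabounds}.
\end{proof}

\section{A result of Grigoriev and Pasechnik and the cost of estimation}

The \emph{threshold problem} has as input $F$, a rational series $y_t$ whose
matrices $A,B$ (with $x_t=y_t$) are positive definite, and a rational number
$R_0$. It asks whether $\inf_{\cK}\cR<R_0$. Let $\mathsf N$ be the length of
the input in bits.

We use Theorem 1.2 and Corollary 1.6 of \citet{GP}. If $Q:\R^a\to\R^b$ is a
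quadratic map and $\phi$ is a polynomial of degree $d$, both with integer
coefficients, then one can decide whether $\phi\circ Q$ has a real zero in
$(da)^{O(b)}$ arithmetic operations. The integers involved are at most
$(da)^{O(b)}$ times as long as the input.

ETH asserts that for some $c_1>0$, 3-SAT in $v$ variables cannot be solved in
time $O(2^{c_1v})$. Combine the sparsification lemma of \citet{IPZ} with the
standard reduction from 3-SAT to Subset Sum. It follows that under ETH, for
some $c_2>0$, Subset Sum for $\ell$ positive integers of $O(\ell)$ bits cannot
be solved in time $O(2^{c_2\ell})$.

\begin{theorem}\label{th:complexity}
The threshold problem has the following properties.
\begin{enumerate}
\item[(a)] For each fixed $F$, it can be solved in time $\mathsf N^{O(n^2)}$.
\item[(b)] For each $n\ge2$, let $F_n$ be a nonzero nilpotent Jordan matrix of
size $n$, computable in time polynomial in $n$. The problem restricted to these
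matrices is NP-hard.
\item[(c)] Under ETH, there is an absolute constant $c>0$ such that for no
fixed $F$ with $\delta\ge1/c$ can it be solved in time $O(\mathsf N^{c\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both determinants in \eqref{eq:R} vanish if $\kappa$ has rank less than $n$. So
the answer is yes exactly when
$$\bigl(R_0\det(\kappa B\kappa')-\det(\kappa A\kappa')\bigr)u^2=1$$
has a real solution $(G,u)$. This is an equation of degree $n+1$ in $n^2+n+1$
quadratic forms, and (a) follows from the result just quoted.

For the lower bounds, let $n\ge10$. Take positive integers $a_1,\dots,a_\ell$
with sum $\Sigma$, and a target $a_0\le\Sigma$. In the program of
Section~\ref{sec:programs}, remove the selectors on the pairs $(b,b+1)$. By
\eqref{eq:nu}, $\nu\ge2s$. So the number $\nu_1$ of remaining selectors is at
least $\nu/2\ge\delta/40$. Split the integers into $\nu_1$ groups, each of size
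at most $\lceil\ell/\nu_1\rceil$. The list of the $j$th selector consists of
the subset sums of the $j$th group, divided by $\Sigma$. Repeat entries to
reach length $M=2^{\lceil\ell/\nu_1\rceil}$.

Let $\hat z_b$ be the sum of the $z$-variables in $\xi_b$, and let $w_b$ be the
second unused coordinate of $\xi_b$. On the pair $(b,b+1)$ impose
$w_{b+1}=w_b+\hat z_b$. Add
$$w_1^2+(w_s+\hat z_s-a_0/\Sigma)^2$$
to the objective.

If some subset sums to $a_0$, there is a feasible point with $q=0$. Suppose
that none does, and take an $\eps$-feasible point. Consider the distances of
the $\nu_1$ variables $z$ from their lists, together with $|w_1|$ and
$|w_s+\hat z_s-a_0/\Sigma|$. These numbers add up to at least $1/\Sigma-s\eps$.
By Proposition~\ref{prop:selector} and the Cauchy--Schwarz inequality,
$$q\ge\chi-O(\eps),\qquad\chi=\frac1{(\nu_1+2)\Sigma^2}.$$

Apply Proposition~\ref{prop:program}, with $\eps$ equal to $\chi$ divided by a
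suitable polynomial in $n$ and $M$. Since $\cK$ is dense in $\oK$, we get
$\inf f_C\le\chi/4$ in the first case and $\inf f_C\ge3\chi/4$ in the second.
Take $\gamma\ge\|C\|+1$ rational, and round $\Theta$ to a rational matrix,
changing $f_C$ by less than $\chi/8$. Take a rational $\theta$ for which the
error in Proposition~\ref{prop:weak}(b) is less than $\theta^2\chi/8$. The
series of Proposition~\ref{prop:weak}(c), with
$$R_0=1+\theta^2(\chi/2-\gamma n),$$
is then a yes-instance exactly when some subset sums to $a_0$. The whole
reduction takes time $O\bigl((nM\ell\log2\Sigma)^{c_3}\bigr)$, for an absolute
constant $c_3$.

For (b), take $n=40\ell$. Then $\delta\ge n$, so $\nu_1\ge\ell$ and $M=2$.

For (c), let $c=\min(1/100,\,c_2/(80c_3))$, and fix $F$ with $c\delta\ge1$.
Then $n\ge10$. An algorithm with running time $O(\mathsf N^{c\delta})$ would
solve Subset Sum for integers of $O(\ell)$ bits in time
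$M^{c_3c\delta}\ell^{O(1)}\le2^{c_2\ell/2}\ell^{O(1)}$, contrary to ETH.
\end{proof}

\section{Examples}

\subsection{The case $m=2$, $\Psi=[(2,1)]$}

Two local minima already appear on the space that Nguyen describes as a circle
with its tangents. Let $x_t\in\R^2$ and $\bep_t\in\R^3$ be independent standard
white noises, and consider the VARX model
$$y_t=(x_{2,t-1},\ 2x_{1,t-2},\ x_{2,t-2})'+\bep_t .$$
Then $B=I$ and $A=\diag(1,\frac12,\frac15,\frac12)$. Take the rows of $G$ to be
$u(-\sin t,\cos t)$ and $(\cos t,\sin t)$. This gives
$$\cR=\frac{(1-\frac12\sin^2t)(\frac15+\frac3{10}\sin^2t)+\frac12u^2}{1+u^2}.$$
The points $(t,u)=(0,0)$ and $(\pi/2,0)$ are nondegenerate local minima, with
values $1/5$ and $1/4$.

\subsection{Exponents for different $\Psi$'s}

Table~\ref{tab:exponents} lists the exponents of Theorems~\ref{th:lower} and
\ref{th:upper}. Its second row is a structure used in Nguyen's simulations. For
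a given $n$, the last three rows have search spaces of almost the same
dimension when $m$ is large. Yet the exponent is of order $n$ in the third row,
and of order $n^2$ in the fourth and fifth.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\hline
$\Psi$ & $n$ & $\delta$ & lower, $\nu$ & upper, $\delta+n$\\
\hline
$[(2,1)]$ & $2$ & $2$ & $1$ & $4$\\
$[(2,2),(1,2)]$ & $6$ & $16$ & $3$ & $22$\\
$[(2,1),(1,d)]$, $d\ge2$ & $d+2$ & $2d+2$ & $\lfloor d/2\rfloor$ & $3d+4$\\
$[(2,d)]$, $d\ge2$ & $2d$ & $2d^2$ & $\binom d2$ & $2d^2+2d$\\[2pt]
$[(p,1)]$, $p\ge4$ & $p$ & $p^2-p$ & $\binom{\lfloor p/2\rfloor}2$ & $p^2$\\[2pt]
\hline
\end{tabular}
\caption{Exponents of $m$ in the largest number of strict local minima.}
\label{tab:exponents}
\end{table}

\section{Discussion}

\subsection{Searching over structure parameters}

Nguyen suggests fixing $n$ and optimizing over all nilpotent $F$ of that size,
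in place of a search through the list of $\Psi$'s. If $F$ is a single Jordan
block, then $p=n$ and $\oK$ contains every invariant subspace of dimension $n$.
So Theorem~\ref{th:complexity}(b) shows that the threshold problem for this
joint search, with $n$ lags, is NP-hard too.

\subsection{Scope of the lower bounds}

The results concern the worst case. The autoregressions we construct are
misspecified for $\Psi$, and their wells are shallow, so long samples may be
needed to see them. The reduction uses exponentially small differences in
likelihood. We prove nothing about coarse approximation, typical data or
correctly specified models.

\subsection{Further directions}

The exponent for the number of local minima is determined only up to a constant
factor. For large $n$ and $r$, our bounds are $(1/8-o(1))\delta$ and
$(1+o(1))\delta$. For the running time, the exponents $O(n^2)$ and $c\delta$
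have the same order when $r$ is at least a fixed fraction of $n$. This includes
all structures with $d_1=0$, where $\delta\ge n^2/2$. For $F$ of small rank,
Theorem~\ref{th:upper} suggests an algorithm with exponent $O(\delta)$, which
we have not obtained.

\appendix
\section{The boundary of the configuration space}

The \emph{type} of an invariant subspace is the partition of $n$ given by the
Jordan blocks of $\sigma$ on it. Let $\lambda$ be the type belonging to $F$.
The rank conditions defining $\oK$ say that the type $\mu$ satisfies
$\mu\le\lambda$ in the dominance order. As in Section~\ref{sec:review}, the
subspaces of type $\mu$ form an embedded submanifold $\cK_\mu$. The curve below
is the classical degeneration of Jordan forms \citep{Gerstenhaber}. We also
need to know its velocity.

\begin{proposition}\label{prop:curve}
Let $W_0\in\oK$ have type $\mu\ne\lambda$. There is a smooth curve $W(u)$ in
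$\oK$, defined for $u$ near zero, with $W(0)=W_0$. Its type strictly dominates
$\mu$ for $u\ne0$, and its velocity at zero is not tangent to $\cK_\mu$. In
particular, $\cK$ is dense in $\oK$.
\end{proposition}

\begin{proof}
By the description of covers in the dominance order \citep{Brylawski}, $\mu$
has two parts $a\ge b\geq1$ whose replacement by $a+1$ and $b-1$ gives a
partition that is still at most $\lambda$. Represent $W_0$ by $(N,G)$ as in
\eqref{eq:kappaN}. Choose a Jordan basis of $N$ containing chains
$x_1\mapsto\dots\mapsto x_a\mapsto0$ and $y_1\mapsto\dots\mapsto y_b\mapsto0$.
Let $E$ send $x_a$ to $y_b$ and the other basis vectors to zero.

For $u\ne0$, the matrix $N+uE$ has the chain $x_1,\dots,x_a,uy_b$ and the chain
$y_l-u^{-1}x_{a-b+1+l}$, $1\le l<b$. Its other chains are those of $N$. So it
has the required type, and $(N+uE)^p=0$. Define $\kappa(u)$ and $W(u)$ from the
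pair $(N+uE,G)$. Then $\kappa(u)\sigma'=(N+uE)\kappa(u)$.

Suppose that the velocity were tangent to $\cK_\mu$. Then
$\dot\kappa=Y\kappa+\tilde\kappa$, where $\tilde\kappa$ has the form
\eqref{eq:kappaN} with the same $N$. Thus $\tilde\kappa\sigma'=N\tilde\kappa$.
Differentiating the identity for $\kappa(u)$ gives $E=YN-NY$. Let $Z$ send
$y_l$ to $x_{a-b+l}$ for each $l$, and the other basis vectors to zero. It
commutes with $N$, so $\Tr(Z(YN-NY))=0$. But $\Tr(ZE)=1$, a contradiction.
Density follows by repeating the construction.
\end{proof}

\begin{proposition}\label{prop:interior}
Suppose that finitely many disjoint wells of $f_C$ in $\oK$ are given. After an
arbitrarily small change of $C$, each of them contains a nondegenerate local
minimum lying in $\cK$, and these minima have distinct values.
\end{proposition}

\begin{proof}
Wells and nondegenerate minima persist under small changes, so we may treat one
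well $\cU$ at a time. Let $P_*$ minimize $f=f_C$ on $\cU$. Since $\Tr P=n$,
every affine function of $P$ is a trace function. This applies to
$t\|P-P_*\|^2=2t(n-\Tr PP_*)$. Adding it, with $t>0$ small, we may assume that
\begin{equation}\label{eq:growth}
f(P)\ge f(P_*)+t\|P-P_*\|^2\quad\text{on }\cU.
\end{equation}
If $P_*\in\cK$, it is now a nondegenerate minimum.

Otherwise let $\mu$ be its type, and let $\dot P$ be the velocity of the curve
in Proposition~\ref{prop:curve}. The curve is defined on both sides of zero, so
$f$ has derivative zero along it at $P_*$. Choose a symmetric $C_*$ orthogonal
to the tangent space of $\cK_\mu$ at $P_*$, with $\Tr(\dot PC_*)=-1$. For small
$\tau>0$, put
$$f_\tau(P)=f(P)+\tau\Tr((P-P_*)C_*).$$
Along the curve, $f_\tau$ has derivative $-\tau$. So its minimum on $\cU$ is
below $f(P_*)$. By \eqref{eq:growth}, its minimizers tend to $P_*$ as
$\tau\to0$. On $\cK_\mu$ near $P_*$ the added term is $O(\tau\|P-P_*\|^2)$, so
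there $f_\tau\ge f(P_*)$ for small $\tau$. Hence the minimizers do not lie in
$\cK_\mu$. Ranks cannot drop near $P_*$, so their type strictly dominates
$\mu$. After finitely many such steps we reach $\cK$.

Finally, the value of a nondegenerate minimum is a smooth function of $C$,
whose gradient is the minimizing projector. These projectors are different for
different wells. So a generic small change of $C$ makes the values distinct.
\end{proof}

\end{document}
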